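# The Oracle Complexity of Improper Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a weak learner are needed for multiclass boosting. The weak learner is an agnostic learner that returns hypotheses from an unknown class of DS dimension $d\ge1$ over $k$ labels, and the target is a plurality vote over this class with margin $\gamma$. For $k\ge6$, small $\gamma$ and error $1/4$, we show that the optimal number of calls is

$$\min\left\{\frac{\sqrt{k\,2^d}}{\gamma},\ \frac1{\gamma^2}\right\}$$

up to a factor $O(\log^2(1/\gamma))$. In particular, no bound that is independent of $k$ can beat the quadratic bound stated by Brukhim, Hanneke, and Moran (2023), even at DS dimension one.

If the correct label receives an absolute majority $1/2+\gamma$ of the vote, the dependence on $k$ disappears, and $\tilde O(2^{d/2}/\gamma)$ calls suffice. This extends to lists of any fixed size. Our boosters are improper. They are not computationally efficient, and their sample size has a term that is quasi-polynomial in $1/\gamma$ for fixed $d$. For plurality votes with polynomially many labels and a large enough constant $d$, we show that beating $1/\gamma^2$ requires both improperness and $\gamma^{-\Omega(2^d)}$ examples.

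**Keywords:** Multiclass boosting, Oracle complexity, Partial classes, List learning

## 1. Introduction

A boosting algorithm builds an accurate predictor out of inaccurate ones, and it pays for each of them with a call to a weak learner. In binary classification with edge $\gamma$, reaching a small constant error takes $\Theta(1/\gamma^2)$ calls in the worst case (Freund, 1995). Alon et al. (2021) found that simple weak hypotheses are much cheaper to boost. If they come from a class of bounded VC dimension, then $\tilde O(1/\gamma)$ calls suffice, provided that they may be combined by a rule other than a weighted vote.

Brukhim, Hanneke, and Moran (2023), henceforth BHM, consider a multiclass setting with both of these ingredients. The base class has bounded DS dimension, and the booster may be *improper*, meaning that its output need not be a plurality vote. Their bound on the number of calls is $\tilde O(1/\gamma^2)$, whatever the number of labels. They also observe that multiclass learnability survives neither general aggregation nor passage to the dual class. These are the two closure properties behind the binary speed-up, so it is unclear whether any speed-up remains.

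**Question.** How many calls does an improper booster need when the base class has bounded DS dimension?

We answer this up to logarithmic factors, in the margin, the dimension and the number of labels simultaneously. The speed-up survives, but the number of calls grows as the square root of the number of labels, until it reaches $1/\gamma^2$. This growth is specific to plurality votes, and it does not occur for absolute majorities.

The main idea of the upper bound is to *forecast the weak learner*. The dual of a multiclass class can have unbounded dimension, but the comparisons between pairs of labels form a partial binary class of bounded dimension. Hence, at any point, the event that the next weak hypothesis outputs a given label can be forecast from the earlier hypotheses, with $\tilde O(k2^d)$ errors in total. The booster first extracts all the progress it can from the possible forecasts, at no cost in calls. What a new hypothesis then adds is usually sparse, and a sparse direction permits a long step. The matching lower bound uses extra labels to fit many independent families of thresholds into a class of small dimension.

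### 1.1. Main results

Throughout, the weak learner is an agnostic PAC learner for the base class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ whose output lies in $\mathcal H$. The booster does not know $\mathcal H$. Section 2 gives the definitions. We take $d\ge1$ and $\gamma,\epsilon,\delta\in(0,1/2]$.

**Theorem 1 (Plurality votes)** *Let $|\mathcal Y|=k$, where $2\le k<\infty$.*

*(a) There is a booster with the following guarantee. For every $\mathcal H$ of DS dimension at most $d$, and every distribution realizable by plurality votes over $\mathcal H$ with margin $\gamma$, it has error at most $\epsilon$ with probability at least $1-\delta$. It makes*

$$O\left(\min\left\{\frac{\sqrt{k2^d\log(1/\gamma)}}{\gamma},\ \frac1{\gamma^2}\right\}\log\frac1{\gamma\epsilon}\right)$$

*calls, each asking for excess error $\gamma/(2k)$.*

*(b) Let $k\ge6$ and $\gamma\le1/12$. Every booster with this guarantee for $\epsilon=\delta=1/4$ makes*

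$$\Omega\left(\min\left\{\frac{\sqrt{k2^d/d}}{\gamma},\ \frac1{\gamma^2}\right\}\right)$$

*calls. This holds for any sample size, and even if the weak learner is an exact empirical risk minimizer.*

For $\epsilon=1/4$ the two bounds differ by $O(\log^2(1/\gamma))$, because the first term in (b) is the smaller one only when $d=O(\log(1/\gamma))$. At DS dimension one, $k\ge1/\gamma^2$ labels already force $\Omega(1/\gamma^2)$ calls.

Next, suppose that the correct label receives a share of at least $\frac1{L+1}+\gamma$ of the vote. We call such data *$(L,\gamma)$-realizable*. At most $L$ labels can have this share, so the goal is a list of $L$ labels. The case $L=1$ is ordinary classification under an absolute majority.

**Theorem 2 (Majorities and lists)** *Fix $L\ge1$, and let $\mathcal Y$ be finite or countably infinite.*

*(a) There is a booster that, for every $\mathcal H$ of DS dimension at most $d$ and every $(L,\gamma)$-realizable distribution, outputs an $L$-list of error at most $\epsilon$ with probability at least $1-\delta$. It makes*

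$$O_L\left(\min\left\{\frac{\sqrt{2^d\log(1/\gamma)}}{\gamma},\ \frac1{\gamma^2}\right\}\log\frac1{\gamma\epsilon}\right)$$

*calls, each asking for excess error $\gamma/2$.*

*(b) Let $|\mathcal Y|>L$, $2^{d+1}>(L+1)(d+2)$ and $\gamma\le\frac1{2L+4}$. Every booster with this guarantee for $\epsilon=\frac1{2L+2}$ and $\delta=\frac14$ makes $\Omega_L\big(\min\{\sqrt{2^d/d}/\gamma,\ 1/\gamma^2\}\big)$ calls.*

Let $T$ be the number of calls and $m^w$ the number of examples passed in one call. Both boosters use

$$m=\tilde O\left(\frac{\Lambda+Tm^w+\log(1/\delta)}{\epsilon}\right),\qquad \Lambda=\exp\big(O_L(2^d\log^2(1/\gamma))\big)$$

examples; Theorem 11 gives the exact condition. The term $\Lambda$ is large, but it does not depend on $k$. The last result shows that a term of this kind is needed, and so is improperness.

**Theorem 3 (Proper boosters and small samples)** *For every $\xi\in(0,1)$ there are $d_0$ and $c>0$ such that the following holds for every fixed $d\ge d_0$, all sufficiently small $\gamma$, and all finite $k\ge\gamma^{-\xi}$. A booster with the guarantee of Theorem 1 for $\epsilon=\delta=1/4$ makes $\Omega(1/\gamma^2)$ calls if it is proper, or if it uses at most $\gamma^{-c2^d}$ examples.*

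For $k=\lceil\gamma^{-\xi}\rceil$ and the same $d$, the booster of Theorem 1 makes only $\tilde O(\gamma^{-1-\xi/2})$ calls.

### 1.2. Related work

The closest earlier result is the binary booster of Alon et al. (2021). It makes $O(\log(m)/\gamma)$ calls on $m$ examples, and its generalization bound needs $m$ exponential in the dual VC dimension. The resulting number of calls is linear in $2^d$, up to logarithms. They also prove a bound of $\tilde\Omega_d(\gamma^{-2+2/(d+1)})$ calls for weighted majorities of halfspaces in $\mathbb R^d$. Freund's quadratic lower bound uses a base class of unbounded dimension. Prairie and Tan (2026) reduce the number of calls under an assumption on the target class. Da Cunha et al. (2026) obtain the rate $\tilde\Theta(\sqrt N/\gamma)$ for the $\gamma$-VC dimension of decision stumps in $\mathbb R^N$, when $N\le1/\gamma^2$. That quantity governs sample complexity. Our lower bounds on calls also start from stumps.

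The multiclass framework is due to Mukherjee and Schapire (2013) and Brukhim et al. (2021). We use the latter's way of simulating pairwise costs with the classification loss. From BHM we take the initial list and the analysis by sample compression. Brukhim, Daniely, Mansour, and Moran (2023) boost accuracy $\frac1{L+1}+\gamma$ to an $L$-list with $\tilde O(1/\gamma^2)$ calls, with no assumption on the dimension of the weak hypotheses. Theorem 2 improves this to a nearly linear bound for simple base classes. The idea of deleting labels one at a time also appears in their work.

Lemma 6 adapts the duality argument of Assouad (1983), and Lemma 7 is the halving argument with which Alon et al. (2022) disambiguate partial classes. We view boosting as gradient descent (Mason et al., 2000). Subtracting a forecast in order to take longer steps is familiar from online learning (Rakhlin and Sridharan, 2013). Labels that identify hypotheses are a standard way to keep a dimension small (Daniely et al., 2015; Pabbaraju, 2024; BHM, Proposition 19).

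We do not use the main theorem of BHM, because its label-independent *sample* bound cannot hold as stated. To see this, take the constant $0$ and, for finite $U\subset\mathbb N$ and $i\in[3]$, the function equal to $1$ on $U$ and to the label $(U,i)$ elsewhere. Every label other than $1$ identifies its hypothesis, so the DS dimension is one. Yet the weights $\frac25,\frac15,\frac15,\frac15$ realize the indicator of any finite $U$ with margin $\frac15$. (Their Equation (16) assumes that a hypothesis always predicts inside the list.) In our Theorem 1, the weak learner's accuracy and the sample size do depend on $k$.

## 2. Background

All domains and label sets are countable, and $\mathcal Y$ carries a fixed linear order. An *$L$-list* $\mu$ assigns to each $x$ a set of at most $L$ labels. Its error on $\mathcal D$ is $\mathbb P_{(x,y)\sim\mathcal D}[y\notin\mu(x)]$. We identify predictors with $1$-lists. For a distribution $\lambda$ over $\mathcal H$, write $\lambda(x,a)=\mathbb P_{h\sim\lambda}[h(x)=a]$. Also write

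$$\sigma_h(x,a,b)=\mathbb 1[h(x)=a]-\mathbb 1[h(x)=b].$$

**Definition 4 (Realizability)** *A sample $S$ is* $\gamma$-realizable *if some $\lambda$ satisfies $\lambda(x,y)\ge\lambda(x,b)+\gamma$ for all $(x,y)\in S$ and $b\ne y$. It is* $(L,\gamma)$-realizable *if some $\lambda$ satisfies $\lambda(x,y)\ge\frac1{L+1}+\gamma$ for all $(x,y)\in S$. A distribution has either property if its finite samples have it almost surely.*

We call these the *plurality setting* and the *list setting*. In the plurality setting we put $L=1$.

**Weak learning.** Given $m^w(\epsilon^w,\delta^w)$ examples from any distribution over $\mathcal X\times\mathcal Y$, the weak learner $\mathcal W$ returns some $h\in\mathcal H$. With probability at least $1-\delta^w$, the accuracy of $h$ is within $\epsilon^w$ of the supremum over $\mathcal H$. In that case the call *succeeds*. If $\mathcal H$ uses finitely many labels, empirical risk minimization is such a learner, with $m^w$ bounded in terms of $\epsilon^w,\delta^w,d$ and the number of labels (Daniely et al., 2015).

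**Boosters.** A booster knows $\mathcal Y,L,d,\gamma,\epsilon,\delta$ and the function $m^w$. Its sample size and its budget of calls depend on these alone, and not on the domain. It may pass any examples to $\mathcal W$, and it receives each answer as a function on all of $\mathcal X$. It has no other access to $\mathcal H$, and it must work with every weak learner. It is *proper* if it outputs a weighted plurality vote of the answers, with ties broken by the order on $\mathcal Y$.

### 2.1. DS Dimension

A *pseudo-cube* is a finite nonempty set $C\subseteq\mathcal Y^n$ in which every vector has, for each $i\in[n]$, a *neighbor* that differs from it exactly in coordinate $i$. The *DS dimension* of $\mathcal H$ is the largest $n$ such that the restriction of $\mathcal H$ to some $n$ points contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022).

**Fact 5** *If $v$ belongs to a pseudo-cube $C\subseteq\mathcal Y^n$ and $U\subseteq[n]$, then at least $2^{|U|}$ members of $C$ agree with $v$ outside $U$.*

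This follows by induction. Pick $i\in U$, and apply the claim for $U\setminus\{i\}$ to $v$ and to its neighbor in coordinate $i$. The two resulting families are disjoint.

### 2.2. Partial Classes

A partial class on $[n]$ is a set of words $\mathcal V\subseteq\{-1,0,1\}^n$, where $0$ means undefined. It *shatters* $U\subseteq[n]$ if its restriction to $U$ contains $\{\pm1\}^U$. Let $\mathrm{sh}(\mathcal V)$ be the number of shattered sets. The empty set is shattered exactly when $\mathcal V\neq\emptyset$.

## 3. Forecasting the Weak Learner

Let $\mathcal H$ have DS dimension at most $d$, and let $h_1,\dots,h_n\in\mathcal H$. For a point $x$ and labels $a\ne b$, define the word

$$v(x,a,b)=\big(\sigma_{h_1}(x,a,b),\dots,\sigma_{h_n}(x,a,b)\big).$$

Let $\mathcal V$ be the partial class of all these words. It serves as our substitute for the dual class.

**Lemma 6** *$\mathcal V$ shatters no set of size $2^{d+1}$.*

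**Proof** Suppose it does, and index the shattered positions by $s\in\{\pm1\}^{d+1}$. For each $j\in[d+1]$, some word $v(x_j,a_j,b_j)$ has the letter $s_j$ at every position $s$. The hypothesis at position $s$ therefore maps $x_j$ to $a_j$ if $s_j=1$, and to $b_j$ otherwise. So the restriction of $\mathcal H$ to $x_1,\dots,x_{d+1}$ contains the pseudo-cube $\prod_j\{a_j,b_j\}$, a contradiction. ■

Put $R=2^{d+1}\lceil\log_2(n+1)\rceil$. A *table* $\tau$ assigns a sign $\tau(t,U)$ to each $t\in[n]$ and $U\subseteq[t-1]$, with $\tau(t,U)=1$ whenever $|U|>R$. A table is described by at most $n(n+1)^R$ bits, and the set of tables does not depend on $\mathcal H$.

A table reads a word $v$ from left to right. At time $t$ it *forecasts* $\tau(t,U)$, where $U$ is the set of times of its earlier mistakes. It makes a *mistake* if $v_t=-\tau(t,U)$. A zero letter never causes a mistake.

**Lemma 7** *For any $h_1,\dots,h_n\in\mathcal H$, some table makes at most $R$ mistakes on every word of $\mathcal V$.*

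The proof is in Appendix A. The good table depends on the whole sequence, including hypotheses that the booster has not yet received. The booster will therefore consider all tables.

### 3.1. From forecasts to scores

Fix $\tau,t,x$ and a finite set $C\subseteq\mathcal Y$. Call $a\in C$ the *favorite in $C$* if, for every $c\in C\setminus\{a\}$, the forecast at time $t$ is $1$ on $v(x,a,c)$ and $-1$ on $v(x,c,a)$. There is at most one favorite. If $h_t(x)\in C$ and none of these $2(|C|-1)$ words causes a mistake at time $t$, then

$$a\text{ is the favorite in }C\iff h_t(x)=a. \tag{1}$$

Indeed, if $h_t(x)=a$, all these forecasts are forced to have the required signs. If $h_t(x)=c\ne a$, the forecast on $v(x,a,c)$ is forced to be $-1$.

A *score* is a real function $F(x,B,a)$, defined for sets $B$ of $L+1$ labels and $a\in B$, such that $\sum_{a\in B}F(x,B,a)=0$. For each $t$ and $\tau$ we define two scores with values in $[-1,1]$.

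**Plurality setting.** For $B=\{a,b\}$, let

$$f_t^\tau(x,B,a)=\sigma_{h_t}(x,a,b),$$

$$g_t^\tau(x,B,a)=\mathbb 1[a\text{ is the favorite in }\mathcal Y]-\mathbb 1[b\text{ is the favorite in }\mathcal Y].$$

**List setting.** Let $\hat a$ be the favorite in $B$, or the first label of $B$ if there is no favorite. Let

$$g_t^\tau(x,B,a)=\mathbb 1[\hat a=a]-\tfrac1{L+1},\qquad
f_t^\tau(x,B,a)=\begin{cases}\mathbb 1[h_t(x)=a]-\frac1{L+1},&h_t(x)\in B,\\ g_t^\tau(x,B,a),&h_t(x)\notin B.\end{cases}$$

The last case is the source of the difference between Theorems 1 and 2. Moving a wrong vote to the forecast label cannot reduce the share of the correct label, although it could destroy a plurality margin.

Set $\kappa=4k$ and $\epsilon^w=\gamma/(2k)$ in the plurality setting. Set $\kappa=L(L+1)$ and $\epsilon^w=\gamma/2$ in the list setting. Let $S=((x_i,y_i))_{i\le m}$ be realizable in the relevant sense. A *contest* is a pair $z=(i,B)$ with $y_i\in B$ and $|B|=L+1$. We write $F(z)=F(x_i,B,y_i)$.

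**Lemma 8** *In both settings:*

1. *The score $g_t^\tau$ is determined by $\tau$ and $h_1,\dots,h_{t-1}$.*
2. *For any $h_1,\dots,h_n\in\mathcal H$ there is a table $\tau$ such that, for every contest $z$, we have $f_t^\tau(z)\ne g_t^\tau(z)$ for at most $\kappa R$ values of $t$.*
3. *For any finitely supported distribution $Q'$ over contests, one can make a call with excess error $\epsilon^w$ whose answer $h_t$, if the call succeeds, satisfies $\mathbb E_{Q'}f_t^\tau\ge\gamma/2$ for all $\tau$.*

**Proof** Item 1 holds because a forecast depends only on earlier letters.

For item 2, take the table of Lemma 7. In the plurality setting, apply (1) with $C=\mathcal Y$ to both labels of $B$. A disagreement at time $t$ requires a mistake on one of at most $4k$ fixed words. In the list setting, a disagreement requires that $h_t(x_i)$ lie in $B$ and not be the favorite in $B$. By (1), this requires a mistake on one of the $L(L+1)$ words $v(x_i,a,c)$ with $a,c\in B$.

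For item 3 in the plurality setting, draw $(i,\{y_i,b\})\sim Q'$ and give $x_i$ the label $\ell$ with probability $(1+\mathbb 1[\ell=y_i]-\mathbb 1[\ell=b])/k$. The accuracy of any $h$ on such examples is

$$\big(1+\mathbb E_{Q'}\,\sigma_h(x_i,y_i,b)\big)/k.$$

Its average over $h\sim\lambda$ is at least $(1+\gamma)/k$. A successful call thus gives $\mathbb E_{Q'}\sigma_{h_t}\ge\gamma/2$.

In the list setting, draw $(i,B)\sim Q'$ and use the example $(x_i,y_i)$. Averaging over $\lambda$ shows that a successful call has accuracy at least $\frac1{L+1}+\frac\gamma2$. The claim follows because $f_t^\tau(i,B)\ge\mathbb 1[h_t(x_i)=y_i]-\frac1{L+1}$ in both cases of the definition. ■

## 4. Multiclass Boosting

We first find a score that is positive on most contests. Put

$$\eta=\frac1{4(L+1)},\qquad \rho=\frac{\eta\gamma}8,\qquad \beta=\min\{n,\kappa R\},$$

and let $n$ be the least positive integer with $\rho^2n^2\ge8\beta$. Here $R$ and $\beta$ are nondecreasing functions of $n$. Since $\beta\le n$, we have $n\le\lceil8/\rho^2\rceil$, and so $R=O_L(2^d\log(1/\gamma))$. Minimality also gives $n\le1+\sqrt{8\kappa R}/\rho$. Hence

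$$n=O_L\left(\min\left\{\frac{\sqrt{\kappa2^d\log(1/\gamma)}}\gamma,\ \frac1{\gamma^2}\right\}\right). \tag{2}$$

For a score $F$, define the weights $w_F(z)=1/(1+e^{F(z)})$.

**Algorithm 1** Boosting with forecasts

*Input:* a finitely supported distribution $Q$ over contests. *Output:* a score $F$.

1. Set $F:=0$.
2. For $t=1,\dots,n$:
   - (a) While some table $\tau$ has $\mathbb E_Q[w_F\,g_t^\tau]\ge\rho$, set $F:=F+4\rho\,g_t^\tau$.
   - (b) If $Q[F\le0]\le\eta$, return $F$.
   - (c) Obtain $h_t$ by the call of Lemma 8(3), with $Q'(z)\propto Q(z)w_F(z)$.
   - (d) If some table $\tau$ has $Q[f_t^\tau\ne g_t^\tau]\le2\beta/n$, choose one and set $F:=F+\frac{\rho n}{2\beta}(f_t^\tau-g_t^\tau)$.
3. Return $F$.

By Lemma 8(1), step (a) needs no calls.

**Lemma 9** *If all its calls succeed, Algorithm 1 returns a score with $Q[F\le0]\le\eta$, after at most $n+\rho^{-2}$ updates.*

**Proof** Let $\Phi(F)=\mathbb E_Q\ln(1+e^{-F})$. It is nonnegative and starts at $\ln2$. The second derivative of $u\mapsto\ln(1+e^{-u})$ is at most $1/4$, so

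$$\Phi(F+\alpha r)\le\Phi(F)-\alpha\,\mathbb E_Q[w_Fr]+\frac{\alpha^2}8\,\mathbb E_Q[r^2]. \tag{3}$$

An update in step (a) therefore lowers $\Phi$ by at least $4\rho^2-2\rho^2=2\rho^2$.

Suppose that step (c) is reached. Then $\mathbb E_Qw_F\ge\eta/2$, because $w_F\ge1/2$ wherever $F\le0$. Lemma 8(3) gives $\mathbb E_Q[w_Ff_t^\tau]\ge\eta\gamma/4=2\rho$ for every $\tau$. Since the loop in step (a) has ended, $r=f_t^\tau-g_t^\tau$ satisfies $\mathbb E_Q[w_Fr]\ge\rho$ for every $\tau$.

If step (d) makes an update, then also $\mathbb E_Q[r^2]\le8\beta/n$, because $|r|\le2$. By (3), the update lowers $\Phi$ by at least

$$\frac{\rho^2n}{2\beta}-\frac{\rho^2n}{4\beta}=\frac{\rho^2n}{4\beta}\ge\frac2n.$$

Thus $\Phi$ never increases, and step (a) makes at most $\rho^{-2}$ updates in all.

Suppose that the algorithm never returns in step (b). Apply Lemma 8(2) to the sequence $h_1,\dots,h_n$ that it received. The resulting table satisfies

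$$\sum_{t=1}^nQ[f_t^\tau\ne g_t^\tau]\le\beta.$$

This table passes the test of step (d) in at least $n/2$ rounds, so an update is made in each of those rounds. Together they lower $\Phi$ by at least $1>\ln2$, a contradiction. ■

The full booster builds a list of candidate labels and then uses scores to delete candidates. Put

$$p=\left\lceil\frac2\gamma\ln\frac4\epsilon\right\rceil,\qquad J=\left\lceil3(L+1)\ln\frac{4p^L}\epsilon\right\rceil,\qquad T=p+Jn.$$

**Algorithm 2** Multiclass and list boosting

*Input:* a sample $S$ of size $m$. *Output:* an $L$-list.

1. For $t=1,\dots,p$, obtain $h'_t$ by calling $\mathcal W$ on the uniform distribution over the examples that $h'_1,\dots,h'_{t-1}$ all misclassify (over all of $S$ if there are none). Let $\mu(x)=\{h'_1(x),\dots,h'_p(x)\}$.
2. Let $Z$ be the set of contests $(i,B)$ with $B\subseteq\mu(x_i)$. Give each of them weight $1$.
3. For $j=1,\dots,J$:
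   - (a) Run Algorithm 1 on the normalized weights to get $F_j$. If $Z$ is empty, set $F_j=0$.
   - (b) For any $(x,B)$, define its *$j$-th loser* as the first $a\in B$ with $F_j(x,B,a)\le0$.
   - (c) Double the weight of each $(i,B)\in Z$ for which $y_i$ is the $j$-th loser of $(x_i,B)$.
4. On input $x$, start from $\mu(x)$. While more than $L$ labels remain, let $B$ be the first $L+1$ of them, and delete the most frequent loser of $(x,B)$, breaking ties by the order. Output the remaining labels.

Losers exist because a score sums to zero over $B$. The algorithm makes at most $T$ calls.

**Lemma 10** *If all calls succeed, the output of Algorithm 2 errs on at most $\epsilon m/2$ examples of $S$.*

**Proof** In both settings the correct label has a share of at least $\gamma$. So each $h'_t$ is correct on at least a $\gamma/2$ fraction of the remaining examples, and $\mu$ misses at most $me^{-\gamma p/2}\le\epsilon m/4$ examples.

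Call a contest *bad* if its correct label is the loser at least $J/(L+1)$ times. A bad contest has final weight at least $2^{J/(L+1)}$. By Lemma 9, the total final weight is at most $|Z|(1+\eta)^J\le mp^Le^{J/(4(L+1))}$. Since $\ln2-\frac14>\frac13$, the number of bad contests is at most

$$mp^Le^{-J/(3(L+1))}\le\epsilon m/4.$$

A deleted label is the loser at least $J/(L+1)$ times. Hence $y_i$ survives whenever $y_i\in\mu(x_i)$ and no contest $(i,B)\in Z$ is bad. ■

## 5. Generalization bound

Each score $F_j$ is a sum of at most $n+\rho^{-2}$ updates when the calls succeed. Given the weak hypotheses, an update is specified by its round, its type and its table. No real coefficients need to be stored. Thus $F_j$ has a description of a fixed length

$$\Lambda=O\big((n+\rho^{-2})\,n(n+1)^R\big)\le\exp\big(O_L(2^d\log^2(1/\gamma))\big)$$

bits. Together with (2) and $T=p+Jn$, the next theorem proves Theorems 1(a) and 2(a).

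**Theorem 11** *Let $m^w=m^w(\epsilon^w,\delta/(2T))$. Let $k'=k$ in the plurality setting and $k'=1$ in the list setting. Let $\mathcal D$ be realizable in the relevant sense, and suppose that*

$$\epsilon m\ge24\big(J\Lambda+Tm^w\ln(mk')+\ln(2/\delta)\big).$$

*Then, on $S\sim\mathcal D^m$, Algorithm 2 has error at most $\epsilon$ with probability at least $1-\delta$.*

**Proof** All calls succeed with probability at least $1-\delta/2$. Draw the internal randomness of $\mathcal W$ for each of the $T$ possible calls in advance, independently of $S$.

Given this randomness, an answer is determined by $m^w$ indices into $S$ and the labels attached to them. In the list setting these labels are the examples' own. So when all calls succeed, the output is reconstructed from $S$ and one of at most $(mk')^{Tm^w}2^{J\Lambda}$ descriptions. Unused calls are filled in arbitrarily.

Fix a description. Condition on the randomness of $\mathcal W$ and on the examples that the description names, of which there are at most $Tm^w\le m/4$. The reconstructed list is now fixed, and the other examples are independent of it. If its error exceeds $\epsilon$, it makes at least $3\epsilon m/4$ mistakes on them in expectation. By Chernoff's bound, it makes at most $\epsilon m/2$ mistakes with probability at most $e^{-\epsilon m/24}$.

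By a union bound, the probability that this happens for some description is at most $\delta/2$. Lemma 10 completes the proof. ■

## 6. Lower Bounds

We construct classes in which no small set of hypotheses carries enough information about the label. It then does not matter which hypotheses the weak learner returns.

An *experiment* is a finitely supported distribution $P$ of pairs $(z,y)\in\mathcal Y^I\times\mathcal Y$, where $I$ is finite. It is *$T$-hard* if every $L$-list that depends on at most $T$ fixed coordinates of $z$ misses $y$ with probability at least $\frac2{3(L+1)}$.

To form an *instance of size $M$*, draw independent rows $(z^x,y^x)\sim P$ for $x\in[M]$. The base class consists of the columns $h_i(x)=z_i^x$, for $i\in I$. The target distribution is uniform over the pairs $(x,y^x)$.

**Lemma 12** *Let $P$ be $T$-hard, and let $M\ge120(L+1)(T\ln|I|+5)$. Consider a booster with at most $M/10$ examples and at most $T$ calls. With probability at least $0.9$ over the instance, the following holds: for every weak learner with outputs in the base class, the booster's error exceeds $\frac1{2L+2}$ with probability at least $0.9$.*

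The proof is in Appendix B.

### 6.1. A hard experiment

Fix integers $N,q\ge1$ and use the labels $A=\{0,\dots,L\}$. For $u\in\{0,\dots,(L+1)q-1\}^N$, write $u_j=(L+1)c_j+s_j$ with $s_j\in A$. Define

$$\nu_a=|\{j:s_j=a\}|,\qquad E_a=\Big\{\nu_a\ge\frac N{L+1}+\frac{\sqrt N}2\Big\}.$$

Let $\pi$ be the probability of $E_a$ for uniform $u$. It does not depend on $a$. It is positive for every $N$, and it has a positive limit as $N\to\infty$ by the central limit theorem. Hence $\pi=\Omega_L(1)$.

In the experiment, $y$ is uniform in $A$, and $u$ is uniform conditioned on $E_y$. For $j\in[N]$ and $0\le i\le(L+1)q$, the coordinates are

$$z_{j,i}=\begin{cases}i\bmod(L+1),&i\le u_j,\\ (i-1)\bmod(L+1),&i>u_j.\end{cases}$$

For fixed $j$, and before reduction modulo $L+1$, these entries run through $0,\dots,(L+1)q-1$, with $u_j$ occurring twice. Consequently,

$$\text{exactly }Nq+\nu_a\text{ coordinates of }z\text{ equal }a. \tag{4}$$

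**Lemma 13** *This experiment is $T$-hard for every $T\le\frac{\pi Nq}{9(L+1)}$.*

**Proof** Fix $T$ coordinates. The coordinate $z_{j,i}$ is determined by $c_j$ unless $c_j=\lfloor i/(L+1)\rfloor$. Let $U=U(c)$ be the set of $j$ for which this equality holds for some chosen coordinate $(j,i)$. The chosen coordinates are functions of $V=(c,(s_j)_{j\in U})$.

Take expectations with respect to uniform $u$. Then $c$ and $s$ are independent, and $\mathbb E|U|\le T/q$. Let $\phi_a=\mathbb E[\mathbb 1_{E_a}\mid V]$.

For a symmetric function $\psi$ of the i.i.d. variables $s_1,\dots,s_N$ and a fixed set $U$,

$$\mathrm{Var}\big(\mathbb E[\psi\mid(s_j)_{j\in U}]\big)\le\frac{|U|}N\,\mathrm{Var}(\psi).$$

Indeed, in the orthogonal decomposition $\psi=\sum_{W\subseteq[N]}\psi_W$ of Hoeffding (1948), conditioning retains the terms with $W\subseteq U$. By symmetry, the norm of $\psi_W$ depends only on $|W|$. Finally, $\binom{|U|}r/\binom Nr\le|U|/N$ for $1\le r\le N$.

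Applying this for each $c$ gives $\mathbb E(\phi_a-\pi)^2\le\pi T/(Nq)$. Therefore

$$\mathbb E\min_a\phi_a\ \ge\ \pi-\Big(\sum_a\mathbb E(\phi_a-\pi)^2\Big)^{1/2}\ \ge\ \pi-\sqrt{\frac{(L+1)\pi T}{Nq}}\ \ge\ \frac{2\pi}3.$$

In the experiment, the probability of $\{V=v,\ y=a\}$ is the uniform probability of $\{V=v\}$ multiplied by $\phi_a(v)/((L+1)\pi)$. Every $L$-list omits a label of $A$. So a list that depends only on $V$ has error at least $\mathbb E[\min_a\phi_a]/((L+1)\pi)\ge\frac2{3(L+1)}$. ■

**Choice of parameters.** In each of the next two proofs, every instance with $N\le N_0$ has DS dimension at most $d$, and it is realizable with parameter $1/(Cq\sqrt N)$, for suitable $N_0\ge1$ and $C$. Given $\gamma\le1/C$, take

$$N=\min\{N_0,\lfloor(C\gamma)^{-2}\rfloor\},\qquad q=\lfloor1/(C\gamma\sqrt N)\rfloor\ge1.$$

The instances are then realizable with parameter $\gamma$, and $Nq\ge\sqrt N/(2C\gamma)$. For a given booster, apply Lemmas 12 and 13 with $M$ sufficiently large. They show that it needs more than

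$$\frac{\pi Nq}{9(L+1)}=\Omega_{L,C}\Big(\min\Big\{\frac{\sqrt{N_0}}\gamma,\ \frac1{\gamma^2}\Big\}\Big) \tag{5}$$

calls.

**Proof of Theorem 2(b)** By (4), the uniform vote over the columns gives the correct label a share of

$$\frac{Nq+\nu_y}{N((L+1)q+1)}\ge\frac1{L+1}+\frac1{(2L+4)q\sqrt N}.$$

So we may take $C=2L+4$.

Fix $j$ and the residue of $i$ modulo $L+1$. The corresponding columns take one fixed value on $\{x:u_j^x\ge i\}$ and another fixed value elsewhere. These sets are nested, so the columns have at most $d+2$ patterns on any $d+1$ points. The whole class thus has at most $N(L+1)(d+2)$ patterns there. By Fact 5, a pseudo-cube would need $2^{d+1}$ patterns.

Let $N_0$ be the largest integer with $N_0(L+1)(d+2)<2^{d+1}$. By assumption $N_0\ge1$, and so $N_0=\Omega_L(2^d/d)$. Now (5) gives the result. ■

### 6.2. The cost of many labels

Under a plurality margin, a constant fraction of the vote can go to labels that never win. We use these labels to make $N_0$ larger by a factor of order $k$.

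**Proof of Theorem 1(b)** Take the experiment above with $L=1$. Call the $k-2$ labels outside $\{0,1\}$ *spare*. Replace each coordinate $z_{j,i}$ by two coordinates $z_{j,i,a}$, for $a\in\{0,1\}$. The new coordinate equals $a$ if $z_{j,i}=a$, and otherwise it equals a spare label, chosen as follows.

A *chain* is the set of new coordinates with a given $j$, a given parity of $i$, and a given $a$. There are $2N$ chains for each $a$. Within a chain, the sets of points on which the columns equal $a$ are nested. Assign one spare label to each chain, so that each spare label serves at most $r=\lfloor2^d/(d+1)\rfloor$ chains, all with the same $a$. This is possible whenever

$$N\le N_0:=\Big\lfloor\frac r2\Big\lfloor\frac{k-2}2\Big\rfloor\Big\rfloor.$$

For $k\ge6$ we have $N_0\ge1$ and $N_0=\Omega(k2^d/d)$. Finally, add the constant coordinates $0$ and $1$. Each new coordinate is a function of at most one old coordinate, so Lemma 13 still applies.

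*Margin.* Let $G=N(2q+1)$. Give weight $1$ to each of the $2G$ columns $z_{j,i,a}$, and weight $G$ to each constant. The total is $4G$. By (4), label $a\in\{0,1\}$ receives $G+Nq+\nu_a$, and the spare labels together receive $G$. Since $\nu_y-\nu_{1-y}\ge\sqrt N$ and $Nq\ge\sqrt N$, the margin is at least

$$\frac{\sqrt N}{4G}\ge\frac1{12q\sqrt N}.$$

So we may take $C=12$.

*Dimension.* Suppose that the restriction to some $d+1\ge2$ points contains a pseudo-cube. The only possible patterns without spare labels are all-$0$ and all-$1$, and these are not neighbors. So some vector of the pseudo-cube contains a spare label $e$, say in its first coordinate.

Every pattern containing $e$ comes from a chain served by $e$. It therefore lies in $\{a,e\}^{d+1}$, for the value $a$ of those chains. By Fact 5, the pseudo-cube contains all $2^d$ vectors of $\{e\}\times\{a,e\}^d$. The neighbor of $(e,\dots,e)$ in the first coordinate is one more vector containing $e$.

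However, a chain has at most $d+1$ patterns containing $e$, because the nonempty sets on which $e$ occurs are nested. This gives $2^d+1\le r(d+1)\le2^d$, a contradiction.

The theorem now follows from (5). ■

Theorem 3 needs a class that can be learned from few hypotheses only by a complicated aggregation rule. We obtain one by choosing the spare labels at random, in Appendix B.

## Appendix A. Missing proofs of Section 3

**Proof of Lemma 7** For a partial class $\mathcal U$ and a position $t$, let $\mathcal U^\pm=\{v\in\mathcal U:v_t=\pm1\}$. A set $W$ shattered by $\mathcal U^+$ or by $\mathcal U^-$ omits $t$ and is shattered by $\mathcal U$. If both shatter $W$, then $\mathcal U$ also shatters $W\cup\{t\}$. Hence

$$\mathrm{sh}(\mathcal U^+)+\mathrm{sh}(\mathcal U^-)\le\mathrm{sh}(\mathcal U). \tag{6}$$

Define $\tau$ by induction on $t$, ignoring for now the convention for $|U|>R$. For $U\subseteq[t-1]$, let

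$$\mathcal V_U=\{v\in\mathcal V:\ v_s=-\tau(s,U\cap[s-1])\text{ for all }s\in U\}.$$

Let $\tau(t,U)$ be a sign $c$ that maximizes $\mathrm{sh}(\{v\in\mathcal V_U:v_t=c\})$. By (6), $\mathrm{sh}(\mathcal V_{U\cup\{t\}})\le\mathrm{sh}(\mathcal V_U)/2$.

If $v\in\mathcal V$ has mistake set $U$, then $v\in\mathcal V_U$. Lemma 6 gives

$$1\le\mathrm{sh}(\mathcal V_U)\le2^{-|U|}\,\mathrm{sh}(\mathcal V)\le2^{-|U|}(n+1)^{2^{d+1}}.$$

Thus $|U|\le R$. Entries with $|U|>R$ are never consulted on words of $\mathcal V$, so they can be reset to $1$. ■

## Appendix B. Missing proofs of Section 6

### B.1. Proof of Lemma 12

Let $\theta=\frac2{3(L+1)}$. Fix the booster's randomness and the positions in $[M]$ of its examples. Both are independent of the instance. There are $M'\ge0.9M$ unsampled rows.

Fix $(i_1,\dots,i_T)\in I^T$. Run the booster with its $t$-th call answered by $h_{i_t}$, whatever the query is. If this run produces no valid output within the budget, use a fixed list as its output.

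Condition on the sampled rows and on these $T$ columns. The output is then fixed, and the labels of the unsampled rows are independent. Row $x$ is missed with conditional probability at least $b_x$, the least error of any $L$ labels given that row's $T$ entries. Unconditionally, the $b_x$ are independent, and $\mathbb Eb_x\ge\theta$ by hardness. So the number $W$ of missed unsampled rows satisfies, for every $s>0$,

$$\mathbb Ee^{-sW}\le\mathbb E\prod_x\big(1-b_x(1-e^{-s})\big)\le\big(1-\theta(1-e^{-s})\big)^{M'}.$$

The right side is the corresponding expectation for a binomial variable. Chernoff's bound therefore gives

$$\mathbb P\Big[W\le\frac M{2L+2}\Big]\le\mathbb P\Big[W\le\frac56\theta M'\Big]\le e^{-\theta M'/72}\le e^{-M/(120(L+1))}.$$

By a union bound over the $|I|^T$ sequences, the probability that some sequence of answers leads to error at most $\frac1{2L+2}$ is at most $e^{-5}<0.01$. By Markov's inequality, with probability at least $0.9$ over the instance, this event has conditional probability at most $0.1$. Every run with an actual weak learner follows one of these sequences. ■

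### B.2. Proof of Theorem 3

The construction combines independent noisy hypotheses, as in Freund (1995), with random spare labels. Asymptotic notation refers to $\gamma\to0$, with $\xi$ and $d$ fixed. Put

$$K=\lfloor\gamma^{-\xi}/4\rfloor,\quad N=\lceil\gamma^{-3}\rceil,\quad b=\lceil14/\xi\rceil,\quad r=2^{d+1-b},\quad M=K^{r/4}.$$

Choose $d_0$ so that $r\ge4b$ for all $d\ge d_0$. For small $\gamma$ we have $2K+2\le k$ and $K\ge\gamma^{-\xi/2}$. It follows that

$$M\ge K^b\ge\gamma^{-7}\ge N^2,\qquad \ln M=O(\ln(1/\gamma)),\qquad M/10\ge\gamma^{-c2^d},$$

where $c=\xi2^{-b-3}$.

Choose disjoint sets $\mathcal Y_0,\mathcal Y_1$, each consisting of $K$ labels outside $\{0,1\}$. In the experiment, $y$ is uniform in $\{0,1\}$. Given $y$, the coordinates $z_{a,i}$, for $a\in\{0,1\}$ and $i\in[N]$, are independent. The coordinate $z_{a,i}$ equals $a$ with probability $\frac12+4\gamma$ if $a=y$, and with probability $\frac12-4\gamma$ if $a\ne y$. Otherwise it is uniform in $\mathcal Y_a$. We call $a$ its *type*. Add the constant coordinates $0$ and $1$, and draw an instance of size $M$.

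*Margin.* In a given row, let $W_a$ count the indices $i$ with $z_{a,i}=a$. The difference $W_y-W_{1-y}$ has mean $8\gamma N$. By Hoeffding's inequality, it is at least $4\gamma N$ in all rows, except with probability $Me^{-16\gamma^2N}=o(1)$. Give weight $N$ to each constant and weight $1$ to every other column. The total is $4N$. Label $a\in\{0,1\}$ receives $N+W_a$, and any other label receives at most $N$. So the margin is at least $\gamma$ with probability $1-o(1)$.

*Dimension.* As in Section 6.2, a pseudo-cube on $d+1$ points contains a vector with an entry in some $\mathcal Y_a$. Every pattern with such an entry comes from a column of type $a$, and so it lies in $(\{a\}\cup\mathcal Y_a)^{d+1}$. Move to a neighbor in each coordinate whose entry is $a$, one coordinate at a time. This reaches a vector in $\mathcal Y_a^{d+1}$.

By Fact 5, at least $r$ members of the pseudo-cube agree with this vector in the first $b$ coordinates. Thus $r$ distinct columns of one type agree on $b$ distinct points, with values in $\mathcal Y_a$. The probability that such columns and points exist is at most

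$$2M^bN^rK^{-b(r-1)}\le2K^{b(r/4+r/2-r+1)}\le2K^{-b}=o(1).$$

So the DS dimension is at most $d$ with probability $1-o(1)$.

*Hardness.* The relative entropy between the laws of one coordinate given $y=0$ and given $y=1$ is at most

$$8\gamma\ln\frac{1+8\gamma}{1-8\gamma}\le256\gamma^2,$$

for $\gamma\le1/16$. Let $T=\lfloor1/(1152\gamma^2)\rfloor$. By Pinsker's inequality, the two laws of any $T$ coordinates have total variation distance at most $\sqrt{128T\gamma^2}\le1/3$. Every predictor based on them has error at least $1/3$, so the experiment is $T$-hard.

*Small samples.* Since $M\ge\gamma^{-7}$, Lemma 12 applies to any booster with at most $T$ calls and at most $\gamma^{-c2^d}\le M/10$ examples. With probability at least $0.9-o(1)$, the instance has the required margin and dimension, and the booster fails on it.

*Proper boosters.* Whenever a plurality vote is correct, so is the rule that compares only the weights of the labels $0$ and $1$, with the same tie-breaking. For $T$ fixed coordinates, these rules are halfspaces in the $T$ features $\mathbb 1[z_i=1]-\mathbb 1[z_i=0]$. They have VC dimension at most $T+1$, and each has error at least $1/3$ in the experiment.

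By the inequality of Vapnik and Chervonenkis (1971), the probability that one of them has error at most $1/4$ on the $M$ rows is at most $4(2M+1)^{T+1}e^{-\Omega(M)}$. There are at most $(2N+2)^T$ choices of coordinates, and $T\ln M=o(M)$. Hence, with probability $1-o(1)$, every plurality vote of at most $T$ hypotheses has error greater than $1/4$. Some instance has this property together with the required margin and dimension. On it, a proper booster needs more than $T$ calls, whatever its sample size. ■
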